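# A SHORT PROOF, WITH A CORRECTION, OF LOH'S MEAN SQUARED ERROR EXPANSION FOR LATIN HYPERCUBE SAMPLING

Claude

*Autonomous unpublished manuscript*

Loh (1994) expanded the mean squared error of generalized nearest neighbour estimators of the integral of a squared regression function, computed from a Latin hypercube sample of size $n$ in $[0,1]^d$. He assumed a Hölder condition of order $\alpha$ on the regression function, a bounded conditional fourth moment, and a neighbourhood size $m_n$ with $m_n\to\infty$ and $m_n/n\to0$. Under these assumptions we give a short, self-contained proof, based on a quadratic form with unit row sums and one Bonferroni inequality. The expansion is obtained for each fixed function, and uniformly over Loh's class once an explicit nonnegative term is added. Without that term, the uniformity originally asserted holds if and only if $d=1$ or $\liminf n(m_n/n)^{4\alpha}>0$.

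*AMS subject classifications.* Primary 62D05; secondary 62G05, 62G20.

*Key words and phrases.* Bonferroni inequality, Latin hypercube sampling, mean squared error, nearest neighbour estimator, quadratic form.

## 1 Introduction

Latin hypercube sampling, due to McKay, Conover and Beckman (1979), places $n$ points $X(1),\dots,X(n)$ in $[0,1]^d$ so that each coordinate visits each interval $I_i=[(i-1)/n,i/n)$ once. The construction has two stages:

(i) in each coordinate, a uniform random permutation assigns the $n$ intervals to the $n$ points, the $d$ permutations being independent;

(ii) given the permutations, the $nd$ coordinates are independent and uniform on their assigned intervals.

For a measurable $f:[0,1]^d\to\mathbb R$ and $1\le k\le d$, put
$$g_k(x_k)=\int_{[0,1]^{d-1}}f(x)\prod_{j\ne k}dx_j,\qquad \theta_k=\int_0^1g_k^2(y)\,dy .$$
Stein (1987) showed that the $\theta_k$ enter the asymptotic variance of the sample mean of $f$, and Owen (1992) estimated them by nearest neighbours when $g_k$ is Lipschitz. Loh (1994) introduced estimators $\hat\theta_{k,n}$ suited to Hölder continuous $g_k$. His main result, Theorem 1 of that report, is an expansion of $E(\hat\theta_{k,n}-\theta_k)^2$.

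The original proof, the only one we know of, writes the estimator as a difference of two sums. It evaluates the bias, both variances and the covariance, using an orthogonal decomposition of $f(x)f(y)$ and four lemmas. The proofs of two of these lemmas, and of half of a third, are omitted as similar.

Here the two sums are merged into one quadratic form, whose matrix is symmetric and has all row sums equal to one. This disposes of the bias and the boundary at once. After centring, only the variance of a linear statistic has to be evaluated, and the quadratic part needs no more than an upper bound. A single Bonferroni inequality supplies both.

The argument also shows that the original statement needs a correction. Its $o(1/n)$ remainder is asserted to be uniform over a class that imposes no smoothness in the coordinates $j\ne k$, and in general this is false. Section 2 states, under Loh's assumptions, an expansion with one extra term that is uniform over the whole class. It yields his formula for every fixed $f$ in the class. Section 3 determines exactly when the extra term can be dropped uniformly, so that the original statement is proved whenever it is true. The Appendix contains the proof of the expansion.

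REMARK. Several ingredients are borrowed. Comparing a few Latin hypercube points with independent points, through indicators of shared intervals, goes back to Stein (1987) and to the moment calculations of Owen (1992). The latter were extended by He and Qian (2014), and Loh uses the same indicators. Lemma 2(b) below is a version of Stein's covariance calculation. Splitting a quadratic statistic into linear and degenerate parts is the idea of Hoeffding (1948), and (13) is a symmetric form of Loh's factorization of the bias. It is also known that stratification does not reduce the variance due to oscillation within strata; see Owen (1997), and He (2026) for variance formulas in terms of cell averages. For independent samples, Klein and Rochet (2024) analyse related averages of lagged products. Our references to Loh's statements are to the 1994 technical report; we have not compared any later version.

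## 2 The mean squared error expansion

Fix $k$, write $g=g_k$ and $m=m_n$, and number the points so that $X_k(i)\in I_i$. The permutations in the other coordinates remain independent and uniform. Put $Y_i=f(X(i))$. Throughout, $m\to\infty$ and $m/n\to0$, and the weights $w_{i,p},\tilde w_{i,p}$, $1\le i,p\le n$, are nonnegative constants with
$$w_{i,p}=\tilde w_{i,p}=0\quad\text{if } i=p \text{ or } |i-p|>m,\tag{1}$$
$$\sum_pw_{i,p}=1\quad\text{for all } i,\tag{2}$$
$$\max_p\sum_iw_{i,p}=O(1),\tag{3}$$
$$\eta_n:=m\max_{i,p}\tilde w_{i,p}^2\to0,\tag{4}$$
$$\tilde w_{i,p}\sum_{q\ne p}\tilde w_{i,q}=w_{i,p}\quad\text{for all } i,p.\tag{5}$$
These are Loh's conditions, except that he also requires the sums in (3) to equal one for $m<p\le n-m$. We do not need this.

EXAMPLE. Divide $\{1,\dots,n\}$ into consecutive blocks with sizes between $\lfloor m/2\rfloor\ge 3$ and $m$. For distinct $i,p$ in a common block of size $s$, take $w_{i,p}=(s-1)^{-1}$ and $\tilde w_{i,p}=\{(s-1)(s-2)\}^{-1/2}$. Let all other weights vanish. Then (1)–(5) hold, as does Loh's additional requirement, and $\eta_n=O(1/m)$.

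The estimator is
$$\hat\theta_{k,n}=\frac2n\sum_i\Big\{\sum_pw_{i,p}Y_iY_p-\sum_{p<q}\tilde w_{i,p}\tilde w_{i,q}Y_pY_q\Big\}.\tag{6}$$
Given $0<\alpha\le1$ and $M>0$, the class $\mathcal F_{k,\alpha,M}$ consists of those $f$ for which
$$\int_{[0,1]^{d-1}}f^4(x)\prod_{j\ne k}dx_j\le M,\qquad |g(y)-g(z)|\le M|y-z|^\alpha,$$
for all $x_k,y,z\in[0,1]$.

Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ be the norm and inner product of $L^2[0,1]$. For $j\ne k$ define
$$u_j(x_j,x_k)=\int_{[0,1]^{d-2}}f(x)\prod_{l\ne j,k}dx_l-g(x_k),$$
$$T^j_{p,q}(t)=n\int_{I_p}\int_{I_q}\{g(z)u_j(t,y)+g(y)u_j(t,z)\}\,dy\,dz,$$
$$R_{k,j,n}=\sum_i\Big\{\sum_pw_{i,p}T^j_{i,p}-\sum_{p<q}\tilde w_{i,p}\tilde w_{i,q}T^j_{p,q}\Big\},\tag{7}$$
and set
$$\sigma^2_{k,n}=4\Big\{\int_{[0,1]^d}f^2(x)g^2(x_k)\,dx-\int_0^1g^4(y)\,dy-\sum_{j\ne k}\|R_{k,j,n}\|^2\Big\}.$$
These are Loh's $R_{k,j,n}$ and $\sigma_{k,n}^2$ in abbreviated notation. His Theorem 1 asserts that, uniformly over $\mathcal F_{k,\alpha,M}$,
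$$E(\hat\theta_{k,n}-\theta_k)^2=n^{-1}\sigma^2_{k,n}+O((m/n)^{4\alpha})+o(1/n).\tag{8}$$

Let $P_n$ be the orthogonal projection of $L^2[0,1]$ that replaces a function by its average on each $I_i$. The correction term is
$$D_n(f)=4\sum_{j\ne k}\|\rho_j-P_n\rho_j\|^2,\qquad\text{where}\quad\rho_j(t)=\int_0^1g(y)u_j(t,y)\,dy .$$

**Theorem 1** *Suppose that (1)–(5) hold, $m\to\infty$ and $m/n\to0$. Then, uniformly over $f\in\mathcal F_{k,\alpha,M}$,*
$$E(\hat\theta_{k,n}-\theta_k)^2=\frac{\sigma^2_{k,n}+D_n(f)}{n}+O((m/n)^{4\alpha})+O\Big(\frac{\eta_n^{1/2}+(m/n)^\alpha}{n}\Big).$$
*In particular, the last remainder is $o(1/n)$ uniformly.*

Loh's formula follows whenever the correction vanishes in the limit.

**Corollary 1** *Under the assumptions of Theorem 1, (8) holds uniformly over any subclass of $\mathcal F_{k,\alpha,M}$ on which $D_n(f)\to0$ uniformly. In particular, it holds for every fixed $f\in\mathcal F_{k,\alpha,M}$, and uniformly over every equicontinuous subclass.*

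The root-$n$ rate remains uniform over the whole class.

**Corollary 2** *Under the assumptions of Theorem 1, let $\alpha>1/4$ and $m=o(n^{(4\alpha-1)/(4\alpha)})$. Then, uniformly over $\mathcal F_{k,\alpha,M}$,*
$$nE(\hat\theta_{k,n}-\theta_k)^2=4\Big\{\int_{[0,1]^d}f^2(x)g^2(x_k)\,dx-\int_0^1g^4(y)\,dy-\sum_{j\ne k}\|P_n\rho_j\|^2\Big\}+o(1).$$

REMARK. With the sum over $j$ deleted, the leading term in Corollary 2 is the information bound for independent sampling in Loh (1994, Theorem 3). Under the conditions of that corollary, therefore, the normalized mean squared error asymptotically does not exceed this bound, uniformly over the class.

## 3 On the uniformity of the remainder

We now ask when (8) is uniform over all of $\mathcal F_{k,\alpha,M}$. If $d=1$, then $D_n(f)=0$. For any $d$, $D_n(f)$ is bounded on the class, since $|g|\le M^{1/4}$ and $\iint u_j^2\le\int f^2\le M^{1/2}$. Hence $D_n(f)/n$ is absorbed by $O((m/n)^{4\alpha})$ when $\liminf n(m/n)^{4\alpha}>0$. In both cases Theorem 1 gives (8) uniformly.

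For the converse let $d\ge2$ and fix $j\ne k$. Let $\phi$ have period one and equal $1$ on $[0,1/2)$ and $-1$ on $[1/2,1)$. Take
$$f_n(x)=c\{1+\phi(nx_j)\},\qquad c=(M/8)^{1/4}.$$
Then $f_n\in\mathcal F_{k,\alpha,M}$, $g\equiv c$ and $\theta_k=c^2$. Also $u_j(t,y)=c\phi(nt)$, and $u_l=0$ for $l\ne j,k$. By (2) and (5), $\sum_{p<q}\tilde w_{i,p}\tilde w_{i,q}=1/2$, so (7) gives $R_{k,j,n}(t)=c^2\phi(nt)$. Therefore
$$\sigma^2_{k,n}=4(2c^4-c^4-c^4)=0 .$$

On the other hand, $\xi_i=\phi(nX_j(i))$ depends only on the position of $X_j(i)$ within its interval, so the $\xi_i$ are independent symmetric signs. With the symmetric matrix $(a_{p,q})$ of Lemma 1 below, which has zero diagonal and unit row sums,
$$\hat\theta_{k,n}-\theta_k=\frac{c^2}{n}\Big(2\sum_i\xi_i+\sum_{p\ne q}a_{p,q}\xi_p\xi_q\Big).$$
The two sums are orthogonal, whence $nE(\hat\theta_{k,n}-\theta_k)^2\ge4c^4=M/2$. This contradicts the uniformity of (8) along any subsequence on which $n(m/n)^{4\alpha}\to0$. The two directions together give the following.

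**Theorem 2** *Under the assumptions of Theorem 1, (8) holds uniformly over $\mathcal F_{k,\alpha,M}$ if and only if $d=1$ or $\liminf_{n\to\infty}n(m/n)^{4\alpha}>0$.*

REMARK. The step that fails in Loh (1994) is his equation (13). For $f_n$ its left side is zero, whereas its right side is $-4c^4/n+O(n^{-2})$. The discrepancy corresponds to omitting $P_n$ in Lemma 2(b) below.

## 4 Appendix

All order symbols below are uniform over $f\in\mathcal F_{k,\alpha,M}$ and over the indices. Write $\gamma=(m/n)^\alpha$, so that $1/n\le n^{-\alpha}\le\gamma$. Put
$$\mu_i=EY_i=n\int_{I_i}g(y)\,dy,\qquad \varepsilon_i=Y_i-\mu_i,\qquad h_{i,j}(t)=n\int_{I_i}u_j(t,y)\,dy .$$
Since $X(i)$ is uniform on the slab $\{x:x_k\in I_i\}$, we have $h_{i,j}(t)=E\{\varepsilon_i\mid X_j(i)=t\}$ and $EY_i^4\le M$. By Jensen's inequality, $g$, $\mu_i$, $E\varepsilon_i^4$, $\|h_{i,j}\|$ and $\iint u_j^2$ are all $O(1)$. Finally, let $A=(a_{p,q})$ be the symmetric matrix with $a_{p,p}=0$ and
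$$a_{p,q}=w_{p,q}+w_{q,p}-\sum_i\tilde w_{i,p}\tilde w_{i,q},\qquad p\ne q .$$

PROOF OF THEOREM 1. We use Lemmas 1 and 2 below. Regarding $Y$, $\mu$ and $\varepsilon$ as column vectors, (6) reads $\hat\theta_{k,n}=n^{-1}Y'AY$. With $b=A\mu$ this gives
$$\hat\theta_{k,n}-\theta_k=B+\frac{2L}{n}+\frac Qn,\qquad B=\frac{\mu'A\mu}{n}-\theta_k,\quad L=b'\varepsilon,\quad Q=\varepsilon'A\varepsilon.\tag{9}$$
Since $T^j_{p,q}=n^{-1}(\mu_ph_{q,j}+\mu_qh_{p,j})$, the same collection of terms turns (7) into
$$R_{k,j,n}=n^{-1}\sum_{p,q}a_{p,q}\mu_qh_{p,j}=n^{-1}\sum_ib_ih_{i,j}.\tag{10}$$

By Lemma 1 and the Hölder condition, $\mu_p-\mu_q=O(\gamma)$ whenever $a_{p,q}\ne0$. The rows of $A$ sum to one and have bounded absolute sums, so $b_i-\mu_i=\sum_qa_{i,q}(\mu_q-\mu_i)=O(\gamma)$. Thus
$$\mu_i=g(y)+O(\gamma),\qquad b_i=g(y)+O(\gamma),\qquad y\in I_i.\tag{11}$$
By (10), $R_{k,j,n}(t)-\rho_j(t)=\sum_i\int_{I_i}\{b_i-g(y)\}u_j(t,y)\,dy$, and hence
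$$\|R_{k,j,n}-\rho_j\|=O(\gamma).\tag{12}$$

We treat the three terms of (9) in turn. First, $n^{-1}\sum_i\mu_i^2=\|P_ng\|^2$, so symmetry and the unit row sums give
$$B=-\frac1{2n}\sum_{p,q}a_{p,q}(\mu_p-\mu_q)^2-\|g-P_ng\|^2=O(\gamma^2).\tag{13}$$

Next, expand $EQ^2=\sum a_{p,q}a_{r,s}E\varepsilon_p\varepsilon_q\varepsilon_r\varepsilon_s$, where $p\ne q$ and $r\ne s$. By Lemma 1, the sums of $|a_{p,q}a_{r,s}|$ over terms with two, three and four distinct indices are at most
$$2\sum_{p,q}a_{p,q}^2=O(n\eta_n),\qquad 4\sum_p\Big(\sum_q|a_{p,q}|\Big)^2=O(n),\qquad\Big(\sum_{p,q}|a_{p,q}|\Big)^2=O(n^2),$$
respectively. Lemma 2(a) now yields
$$EQ^2=O(n\eta_n+1)=O(n\eta_n),\tag{14}$$
the last step because $1=\sum_qa_{p,q}\le4n\eta_n$.

For the linear term, multiply Lemma 2(b) by $b_pb_q$ and sum over $p\ne q$. Including the terms $p=q$ in the resulting sum of inner products costs $O(1)$. By (10),
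$$n^{-1}EL^2=n^{-1}\sum_ib_i^2E\varepsilon_i^2-\sum_{j\ne k}\|P_nR_{k,j,n}\|^2+O(1/n).$$
By (11), the first term on the right is
$$\sum_i\int_{\{x_k\in I_i\}}b_i^2\{f^2(x)-\mu_i^2\}\,dx=\int f^2(x)g^2(x_k)\,dx-\int g^4(y)\,dy+O(\gamma).$$
By Pythagoras' theorem and (12),
$$\|P_nR_{k,j,n}\|^2=\|R_{k,j,n}\|^2-\|\rho_j-P_n\rho_j\|^2+O(\gamma).$$
Consequently
$$4n^{-1}EL^2=\sigma^2_{k,n}+D_n(f)+O(\gamma),\qquad EL^2=O(n).\tag{15}$$

As $B$ is constant and $EL=0$, squaring (9) gives
$$E(\hat\theta_{k,n}-\theta_k)^2=4n^{-2}EL^2+E(B+Q/n)^2+4n^{-2}E(LQ).$$
The middle term is $O(\gamma^4+\eta_n/n)$ by (13) and (14). The last is $O(\eta_n^{1/2}/n)$ by (14), (15) and the Cauchy–Schwarz inequality. Substituting (15) in the first term completes the proof. □

**Lemma 1** *Under (1)–(5), $a_{p,q}=0$ for $|p-q|>2m$, and*
$$\sum_qa_{p,q}=1,\qquad\sum_q|a_{p,q}|=O(1),\qquad|a_{p,q}|\le4\eta_n .$$

PROOF. The first claim follows from (1). Let $c_p=\sum_iw_{i,p}$. By (5), $\sum_{q\ne p}\sum_i\tilde w_{i,p}\tilde w_{i,q}=c_p$. By (2), row $p$ therefore has sum $1+c_p-c_p$ and absolute sum at most $1+2c_p$, which is bounded by (3). By (1) and (5), each of $w_{p,q}$, $w_{q,p}$ and $\sum_i\tilde w_{i,p}\tilde w_{i,q}$ is a sum of at most $2m$ nonzero products of two weights $\tilde w$. Each thus lies in $[0,2\eta_n]$. □

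**Lemma 2** *Let $f\in\mathcal F_{k,\alpha,M}$, $p\ne q$ and $r\ne s$, and let $\nu$ be the number of distinct indices among $p,q,r,s$. Then*

(a) $E\varepsilon_p\varepsilon_q\varepsilon_r\varepsilon_s=O(n^{2-\nu})$;

(b) $E\varepsilon_p\varepsilon_q=-n^{-1}\sum_{j\ne k}\langle P_nh_{p,j},P_nh_{q,j}\rangle+O(n^{-2})$.

PROOF. Let $\Pi$ be either product, $\ell\in\{2,4\}$ its number of factors, and $S$ its set of indices. Take independent points $Z(i)$, $i\in S$, with $Z(i)$ distributed as $X(i)$. Let $H$ be the same product with each $\varepsilon_i$ replaced by $e_i=f(Z(i))-\mu_i$.

For each pair $\{i,i'\}\subset S$ and each $j\ne k$, form the indicator that $Z_j(i)$ and $Z_j(i')$ lie in the same interval. Let $N$ be the sum of these indicators, of which there are at most $6(d-1)$. Given $N=0$, the intervals in each coordinate $j\ne k$ are drawn without replacement, independently across coordinates, and the positions within them are independent and uniform. This is the law of $(X(i))_{i\in S}$, so
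$$E\Pi=E(H\mid N=0).$$

Condition now on any one point $Z(i)$. Each indicator has conditional mean $1/n$. Two different indicators concern different coordinates, or concern disjoint pairs, or together require three points to share an interval. In every case their product has conditional mean $n^{-2}$. Therefore, with nonrandom bounds,
$$E\{N\mid Z(i)\}=O(n^{-1}),\qquad E\Big\{\binom N2\,\Big|\,Z(i)\Big\}=O(n^{-2}).$$
The inequality of arithmetic and geometric means gives $|H|\le\sum_{i\in S}|e_i|^\ell$. Each summand has bounded mean and depends on one point only. Hence
$$E|H|=O(1),\qquad E(|H|N)=O(n^{-1}),\qquad E\Big\{|H|\binom N2\Big\}=O(n^{-2}).$$
Since $P(N=0)\ge1-EN=1-O(1/n)$, the Bonferroni inequality
$$0\le\mathbf 1\{N=0\}-1+N\le\binom N2$$
leads to
$$E\Pi=\{1+O(1/n)\}\,\{EH-E(HN)+O(n^{-2})\}.\tag{16}$$

Part (a) can be read off from (16). For $\nu=2$ there is nothing more to show. For $\nu=3$, some centred factor $e_i$ occurs only once, so $EH=0$. For $\nu=4$, also $E(HN)=0$, because each indicator involves only two of the four independent centred factors.

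In part (b), $EH=0$. Conditioning on $Z_j(p)$ and $Z_j(q)$ in the $j$th term of $N$ gives
$$E(HN)=\sum_{j\ne k}\sum_{i=1}^n\int_{I_i}h_{p,j}(t)\,dt\int_{I_i}h_{q,j}(t)\,dt=n^{-1}\sum_{j\ne k}\langle P_nh_{p,j},P_nh_{q,j}\rangle .$$
This is $O(1/n)$, so (16) gives the result. □

PROOF OF COROLLARIES 1 AND 2. The first sentence of Corollary 1 is immediate from Theorem 1. For fixed $f$, the function $\rho_j\in L^2[0,1]$ does not depend on $n$. Then $P_n\rho_j\to\rho_j$, because $P_n$ is a contraction and continuous functions are dense. Over an equicontinuous subclass the $\rho_j$ are equicontinuous, since $|g|\le M^{1/4}$, and so the convergence is uniform.

In Corollary 2 we have $n(m/n)^{4\alpha}\to0$. By (12),
$$\|R_{k,j,n}\|^2-\|\rho_j-P_n\rho_j\|^2=\|P_n\rho_j\|^2+O(\gamma),$$
and it remains to substitute this in Theorem 1. □

## References

[1] HE, X. (2026). Dimension-specific numerical integration variance for general orthogonal array-based designs. arXiv:2612.41809.

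[2] HE, X. and QIAN, P. Z. G. (2014). A central limit theorem for general orthogonal array based space-filling designs. arXiv:1409.6495.

[3] HOEFFDING, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **19** 293-325.

[4] KLEIN, T. and ROCHET, P. (2024). Efficiency of the averaged rank-based estimator for first order Sobol index inference. *Statist. Probab. Lett.* **207** 110015.

[5] LOH, W. L. (1994). Estimating the integral of a squared regression function with Latin hypercube sampling. Tech. Report No. 94-28, Dept. of Statistics, Purdue University.

[6] MCKAY, M. D., CONOVER, W. J. and BECKMAN, R. J. (1979). A comparison of three methods for selecting values of input variables in the analysis of output from a computer code. *Technometrics* **21** 239-245.

[7] OWEN, A. B. (1992). A central limit theorem for Latin hypercube sampling. *J. R. Statist. Soc. B* **54** 541-551.

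[8] OWEN, A. B. (1997). Monte Carlo variance of scrambled net quadrature. *SIAM J. Numer. Anal.* **34** 1884-1910.

[9] STEIN, M. L. (1987). Large sample properties of simulations using Latin hypercube sampling. *Technometrics* **29** 143-151.
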